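# ONE PROJECTION SUFFICES: A SHORT PROOF OF THE DIMENSION CERTIFICATE FOR GAIN-BOUNDED PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much geometry is needed to show that Lipschitz prediction requires many latent dimensions? The main certificate of *Beyond State Sufficiency* is derived through Gram spectra and the variance of squared distances. We prove the same bound, under the same hypotheses, from one identity and one application of Cauchy–Schwarz. The identity says that squared distances sum to zero when weighted by the orthogonal projection onto affine functions. The proof needs no eigenvalues, centering, or variance estimate.

## 1 INTRODUCTION

Lipschitz bounds on a learned transition model limit the growth of prediction errors (Asadi et al., 2018). Anonymous (2026), henceforth the source paper, shows that such bounds have a cost in dimension. Suppose that, among $k$ states of a deterministic system, every pair can be driven to every other pair in at most $h$ steps. If an injective encoding in $\mathbb R^m$ makes each action $L$-Lipschitz, with $L\ge1$, then

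$$m\ \ge\ \frac{k-1}{1+k\sinh^2(h\log L)}.$$

This is the source paper's main result, its Proposition 9. It supplies the lower bound in the two-action separation and all the certified maze dimensions.

The dynamics enter only by bounding the ratio of distances. The remaining work is geometric, and the shortest earlier argument we know does it by counting the positive eigenvalues of a shifted distance matrix (Bu et al., 2026). Is any spectral information needed?

None is. The projection onto affine functions gives weights under which the squared distances cancel exactly. The squares of these weights sum to at most $m+1$, so Cauchy–Schwarz on the matrix entries finishes the proof.

This note provides:

- A complete proof of the certificate at full strength, contained in Sections 3.2 and 4.1.
- Derivations of the source paper's two-action separation, variance bound, and certificate for several pair types by the same method.

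The bounds are known. The contribution is the proof.

## 2 Related Work

**Gram rank and distance variation.** The source paper double-centers the distance matrix and splits it into mean and fluctuation. It estimates the Frobenius norm of the resulting Gram matrix and applies the trace–rank inequality, a standard tool (Alon, 2009). It then bounds the variance in terms of the mean and the extreme distances, and maximizes over the mean. Our argument bypasses these steps.

**Two-distance sets.** The closest work is Proposition 4.1 of Bu et al. (2026), which sharpens Chen & Yu (2025). It is stated for two-distance sets, but its proof extends at once to distances in an interval and gives the geometric bound needed here. Bu et al. subtract the squared distances from the midpoint of their range and sum the squares of the resulting entries. We do the same. They reach the dimension by finding a large subspace on which the quadratic form vanishes, bounding the number of positive eigenvalues by a subspace intersection, and comparing those eigenvalues with two traces. The eigenvalue count also appears, for general polynomial kernels, in Petrov & Pohoata (2021). We replace this entire spectral argument with Equations (2) and (3).

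**Affine dependences and stresses.** Equation (3) is an instance of the classical fact that an equilibrium stress has zero energy (Connelly, 1982). Bárány (1994) used a single affine dependence to prove the distance-ratio bound of Schütte (1963) for $m+2$ points; see also Swanepoel (2014). A projection handles all affine dependences at once. Pairing a Gram matrix with a projection is a device of Bukh & Cox (2018), which Magsino et al. (2019) used to reprove the bound of Welch (1974). We apply an affine version to distances.

**Interaction energies.** Proposition 2 below also follows from the classification of minimizers of the quartic–quadratic interaction energy by Davies et al. (2021, Theorem 1.1). Their proof uses convexity, symmetrization, and moment estimates.

No result cited in this section is assumed in our proofs.

## 3 Realization Dimension and Distance Geometry

### 3.1 Setup and definitions

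The notions here are those of the source paper. Let $\mathcal X$ be a set of at least two states, and let $T_a:\mathcal X\to\mathcal X$ be a nonempty family of action maps. Neither needs to be finite. An encoding $\phi:\mathcal X\to\mathbb R^m$ has *gain at most $L$* if, in the Euclidean norm,

$$\|\phi(T_a x)-\phi(T_a y)\|\le L\,\|\phi(x)-\phi(y)\|\qquad\text{for all }a,x,y.\tag{1}$$

**Definition 1** (Predictive realization dimension). *The number $d_{\mathrm{PR}}(T;L)$ is the least $m\ge1$ for which some injective $\phi:\mathcal X\to\mathbb R^m$ has gain at most $L$. It is $+\infty$ if there is no such $m$.*

A *pair* is a set of two distinct states. One pair *reaches* another in $r\ge0$ steps if a composition of $r$ action maps sends the first onto the second. The classes of mutually reachable pairs are the *pair types*.

A finite set $Y\subseteq\mathcal X$ is *single-type* if all its pairs have the same type. In that case, $h_T(Y)$ is the least $h$ such that each pair in $Y$ reaches each other pair in $Y$ within $h$ steps. The intermediate states may lie outside $Y$.

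### 3.2 One projection

Take any points $z_1,\dots,z_k\in\mathbb R^m$ and put $D_{ij}=\|z_i-z_j\|^2$. Sums over $i,j$ run over all $k^2$ ordered choices, including $i=j$.

Let $M$ be the $k\times(m+1)$ matrix with rows $(1,z_i^\top)$, and let $P$ be the orthogonal projection of $\mathbb R^k$ onto its column space. Explicitly, $P=UU^\top$, where the columns of $U$ are an orthonormal basis of that space. Then $PM=M$, $P=P^\top=P^2$, and $\operatorname{tr}P=\operatorname{tr}U^\top U\le m+1$. In entries,

$$\sum_jP_{ij}=1,\qquad \sum_jP_{ij}z_j=z_i,\qquad \sum_{i,j}P_{ij}^2=\operatorname{tr}P\le m+1.\tag{2}$$

Since $D_{ij}=\langle z_i,z_i-z_j\rangle+\langle z_j,z_j-z_i\rangle$ and $P$ is symmetric,

$$\sum_{i,j}P_{ij}D_{ij}=2\sum_i\Big\langle z_i,\ \sum_jP_{ij}(z_i-z_j)\Big\rangle=2\sum_i\langle z_i,\,z_i-z_i\rangle=0.\tag{3}$$

Hence $\sum_{i,j}P_{ij}(c-D_{ij})=kc$ for every real $c$. Cauchy–Schwarz on this sum, with the last part of (2), proves the following.

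**Proposition 2** (Distance inequality). *For any $k$ points in $\mathbb R^m$ and any $c\in\mathbb R$,*

$$(kc)^2\le(m+1)\sum_{i,j}(c-D_{ij})^2.\tag{4}$$

## 4 Dimension Certificates from Transitions

### 4.1 From reachability to the main certificate

Let $Y$ be single-type, with $k\ge2$ states and $h=h_T(Y)$. Let $\phi:\mathcal X\to\mathbb R^m$ be injective with gain at most $L\ge1$, and list $\phi(Y)$ as $z_1,\dots,z_k$.

A closest pair in $Y$ reaches a farthest pair within $h$ steps. By (1), the largest distance is therefore at most $L^h$ times the smallest. Rescale the points so that the smallest squared distance is $L^{-h}$. Then $L^{-h}\le D_{ij}\le L^h$ for $i\ne j$, which says that

$$|c-D_{ij}|\le s,\qquad\text{where } c=\cosh(h\log L),\quad s=\sinh(h\log L).$$

The sum in (4) has $k$ diagonal terms equal to $c^2$, and its other terms are at most $s^2$. Thus

$$k^2c^2\le(m+1)\big(kc^2+k(k-1)s^2\big).$$

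Divide by $k$ and use $c^2=1+s^2$ to get $k+ks^2\le(m+1)(1+ks^2)$. Subtracting $1+ks^2$ leaves

$$k-1\le m(1+ks^2).$$

This holds for every feasible integer $m$. If no $m$ is feasible, then $d_{\mathrm{PR}}=+\infty$. The main result is proved.

**Theorem 3** (Main certificate; Anonymous, 2026, Proposition 9). *If $Y\subseteq\mathcal X$ is a finite single-type set of size $k\ge2$ and $h=h_T(Y)$, then for all $L\ge1$,*

$$d_{\mathrm{PR}}(T;L)\ \ge\ \left\lceil\frac{k-1}{1+k\sinh^2(h\log L)}\right\rceil.\tag{5}$$

*In particular, $d_{\mathrm{PR}}(T;1)\ge k-1$.*

### 4.2 The exact separation

For completeness, we recall how the source paper's separation follows. Take $\mathcal X=\{1,\dots,n\}$ with $n\ge3$. Let $T^{\mathrm{low}}$ have the two actions $i\mapsto\min\{i+1,n\}$ and $i\mapsto\max\{i-1,1\}$. The encoding $\phi(i)=i$ has gain at most one.

Let $T^{\mathrm{high}}$ have the two actions $(1\,2\,\dots\,n)$ and $(1\,2)$. The inverse of the cycle is one of its positive powers, and conjugating the swap by powers of the cycle gives all adjacent transpositions. Every permutation is therefore a composition of actions. So $\mathcal X$ is single-type, and Theorem 3 requires $n-1$ dimensions at gain one.

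The standard basis vectors of $\mathbb R^n$ attain this bound. They lie in an affine hyperplane, and every permutation preserves their distances.

**Corollary 4** (Separation; Anonymous, 2026, Corollary 10). *For all $n\ge3$, $d_{\mathrm{PR}}(T^{\mathrm{low}};1)=1$ and $d_{\mathrm{PR}}(T^{\mathrm{high}};1)=n-1$.*

## 5 Discussion and Conclusion

The certificate comes from evaluating the sum $\sum P_{ij}(c-D_{ij})$ exactly and then bounding it by Cauchy–Schwarz. The dimension controls the first factor, and the transitions control the second. The only linear algebra required is that a subspace has an orthonormal basis. Table 1 compares the three routes.

**Table 1: Steps from a distance ratio to the dimension bound.** All three routes give the same constant.

| | Source paper | Bu et al. (2026) | This note |
|---|---|---|---|
| Treatment of $D$ | Double centering; split into mean and fluctuation | Shift by a constant | Shift by a constant |
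| How dimension enters | Number of nonzero Gram eigenvalues | Vanishing subspace, spectral theorem, and subspace intersection | $\operatorname{tr}P\le m+1$ |
| Estimates | Frobenius contraction; Cauchy–Schwarz on eigenvalues; variance bound; maximization over the mean | Drop nonpositive eigenvalues; Cauchy–Schwarz on the rest; restore the dropped squares; bound the entries | Cauchy–Schwarz on entries; bound the entries |

**Scope and limitations.** Theorem 3 has exactly the hypotheses and conclusion of the original, so the certified maze dimensions are unchanged. We do not revisit the source paper's experiments, kernel reformulation, or worst-case benchmarks. The certificate depends on none of them.

**Beyond the main certificate.** Bypassing the variance loses nothing: Appendix A recovers the source paper's variance bound from another choice of $c$ in (4). Appendix B projects onto polynomials of higher degree to treat several pair types. Neither appendix is needed for Theorem 3.

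## AI USE STATEMENT

This note was written by an AI system. Its proofs rely on no computation.

## A The Variance Bound

**Proposition 5** (Anonymous, 2026, Proposition 5). *Let $k\ge2$ distinct Euclidean points have an affine hull of dimension $r$, which is also the rank of their centered Gram matrix. Let $\mu$ and $v$ be the mean and population variance of $D_{ij}$ over $i<j$. Then*

$$r\ge\frac{k-1}{1+kv/\mu^2}.$$

*Proof.* Identify the affine hull with $\mathbb R^r$. Put $w=v/\mu^2$ and $c=\mu(1+w)$. Then

$$\sum_{i,j}(c-D_{ij})^2=kc^2+k(k-1)\big((c-\mu)^2+v\big)=k\mu^2(1+w)(1+kw).$$

So (4) becomes $k(1+w)\le(r+1)(1+kw)$, which is $k-1\le r(1+kw)$. □

## B Several Pair Types

The source paper obtains the next statement by citing the few-distance theorem of Bannai et al. (1983). A projection proves it directly. The polynomial $f$ and the splitting of its monomials are as in Petrov & Pohoata (2021), who adapt the Croot–Lev–Pach argument. The projection replaces their use of Sylvester's law of inertia.

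**Theorem 6** (Anonymous, 2026, Theorem 11). *Let $\phi:\mathcal X\to\mathbb R^m$ be injective with gain at most one. If the pairs of a set $Y$ of $k\ge2$ states belong to $\kappa$ types, then $k\le\binom{m+\kappa}{\kappa}$.*

*Proof.* By (1), mutually reachable pairs have equal distances. The nonzero squared distances of $\phi(Y)=\{z_1,\dots,z_k\}$ therefore form a set $S$ of size at most $\kappa$. The polynomial

$$f(x,y)=\prod_{\lambda\in S}\big(1-\|x-y\|^2/\lambda\big)$$

has degree at most $2\kappa$. Its value $f(z_i,z_j)$ is $1$ for $i=j$ and $0$ otherwise.

Let $P$ be the orthogonal projection onto the space of vectors $(g(z_i))_{i=1}^k$, where $g$ is a polynomial of degree at most $\kappa$. Counting monomials gives $\operatorname{tr}P\le\binom{m+\kappa}{\kappa}$.

In each monomial $u(x)w(y)$ of $f$, one of $u,w$ has degree at most $\kappa$, so $P$ fixes its vector of values. Since $P$ is symmetric, $\sum_{i,j}P_{ij}u(z_i)w(z_j)=\sum_iu(z_i)w(z_i)$. By linearity,

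$$\operatorname{tr}P=\sum_{i,j}P_{ij}f(z_i,z_j)=\sum_if(z_i,z_i)=k.\qquad\square$$
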